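# A SHORT PROOF OF THE NECESSARY CONDITIONS FOR BILEVEL DYNAMIC OPTIMIZATION PROBLEMS, WITH A CORRECTED QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Ye's necessary conditions for the bilevel problem in which the leader chooses a vector and the follower chooses a control function. The multipliers are built from the follower's optimality alone, without a single-level reformulation or a sensitivity theorem for the follower's value function. For smooth lower-level data, one application of the maximum principle suffices. For Lipschitz data with convex velocity sets, an exact penalty reduces the question to problems with a free endpoint. Two examples show that the published constraint qualification must be corrected. In the smooth case we keep it and add only that a normal lower-level multiplier exists, which the conclusion itself requires. In the Lipschitz case we assume that the follower's differential inclusion is normal along the given trajectory.

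**Key words.** bilevel dynamic optimization, maximum principle, Hamiltonian inclusion, exact penalty

**AMS subject classifications.** 49K15, 49J52, 91A65

## 1. Introduction.

Consider a game in which a leader announces a vector $z\in Z\subset\mathbb R^n$ and a follower responds by solving

$$P_2(z)\qquad \min\ J_2(z,u)=\int_{t_0}^{t_1}G(t,x(t),z,u(t))\,dt+g(x(t_1))$$

$$\text{s.t.}\quad \dot x=\phi(t,x,z,u),\quad u(t)\in U(t)\ \text{a.e.},\quad x(t_0)=x_0,\quad x(t_1)\in C_1\subset\mathbb R^d.$$

We call $(z,u)$ an *admissible strategy* if $z\in Z$ and $u$ solves $P_2(z)$. It is an *optimal strategy* if, among admissible strategies, it solves

$$P_1\qquad \min\ J_1(z,u)=\int_{t_0}^{t_1}F(t,x(t),z,u(t))\,dt+f(x(t_1)).$$

Ye [7, Thm. 4.4] stated first-order necessary conditions for $P_1$ that allow a nonconvex lower-level problem. Her proof has two parts. The first shows that the value function $V$ of $P_2(z)$ is Lipschitz and estimates its subgradients. It uses proximal and singular subgradients for smooth data, and the sensitivity theorem of Clarke and Loewen [2] for Lipschitz data. The second part applies the maximum principle to the minimization of $J_1$ subject to $J_2\le V$, and computes the normal cone to that constraint.

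For static problems, Ye and Zhu [9] observed that a value function constraint always admits an abnormal multiplier. Calmness conditions that give a positive cost multiplier are studied in [9] and, for dynamic problems, in [8].

Our purpose is to turn this degeneracy into a proof. We give the leader's cost the multiplier zero, so that only the follower's problem remains. That problem has two kinds of adjoint arcs, those of the maximum principle and those of the Hamiltonian inclusion, and we need only compare their initial values. For smooth data an arc of the first kind is also of the second kind, and the proof ends there. For Lipschitz data we penalize the endpoint constraint, after which the multipliers needed for the comparison are automatically normal and bounded. Neither case uses singular subgradients, regularity of $V$, normal cone calculus for $J_2\le V$, or any result of [2] or [7].

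The theorem cannot be proved exactly as printed, because its qualification $QM^0(Y)=\{0\}$ is insufficient (Examples 5.1 and 5.2). The limiting argument in [7, §3] needs the abnormal multipliers themselves to vanish, and the Lipschitz case is treated there by passing to a differential inclusion. Our condition (N) in §3 is the vanishing of the abnormal multipliers of that inclusion, imposed along one trajectory only. Under (N) we obtain the entire conclusion of [7, Thm. 4.4] in both cases. For smooth data we also determine exactly when the printed qualification suffices.

As in [7], we assume the following throughout.

- **(A1)** $Z$ and $C_1$ are closed.
- **(A2)** The sets $U(t)\subset\mathbb R^m$ are nonempty and compact, and the graph of $U$ is $\mathcal L\times\mathcal B$ (Lebesgue–Borel) measurable.
- **(A3)** $\phi,F,G$ are $\mathcal L\times\mathcal B$ measurable in $(t,u)$ and Lipschitz in $(x,z)$ with an integrable rank $k(t)$.
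- **(A4)** $f$ and $g$ are locally Lipschitz.
- **(A5)** $P_2(z)$ is feasible for each $z\in Z$.

The Lipschitz case adds two assumptions.

- **(A6)** For some constants $\alpha,\beta$, one has $|(\phi,G)(t,x,z,u)|\le\alpha|x|+\beta$ when $z\in Z$ and $u\in U(t)$.
- **(A7)** Each set $(\phi,G)(t,x,z,U(t))$ is convex.

The smooth case adds the following instead.

- **(A6)′** $\phi$ and $G$ are continuously differentiable in $(x,z)$, and $|\phi|+|G|\le k(t)$.

The further semicontinuity and convexity assumptions made for the smooth case in [7] will not be needed.

Section 2 lists the standard tools that we use. Section 3 compares the two kinds of adjoint arcs, and §4 deduces the necessary conditions. Section 5 contains two extensions and the counterexamples.

## 2. Nonsmooth analysis background.

We write $\partial$ for the Clarke generalized gradient, $\hat\partial$ for the set of limiting subgradients, $\hat N_C$ for the limiting normal cone, and $d_C$ for the distance to $C$. An *arc* is an absolutely continuous function on $[t_0,t_1]$. The following facts are in [1, Chap. 2] and [6, Chaps. 4, 5].

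**PROPOSITION 2.1.** *Let $\psi,\psi'$ be locally Lipschitz on $\mathbb R^\nu$ and let $C$ be nonempty and closed.*

(a) *The maps $\hat\partial\psi$ and $\hat N_C$ have closed graphs, and $\hat\partial\psi$ is locally bounded. One has $\hat\partial(\psi+\psi')\subset\hat\partial\psi+\hat\partial\psi'$, and likewise for $\partial$.*

(b) *One has $\partial\psi(w)=\operatorname{co}\hat\partial\psi(w)=-\partial(-\psi)(w)$. This set is the convex hull of the limits of gradients of $\psi$ at points tending to $w$. It contains $0$ if $w$ minimizes $\psi$.*

(c) *If $w\in C$, then $\hat\partial d_C(w)\subset\hat N_C(w)$. If $w\notin C$, each element of $\hat\partial d_C(w)$ is a unit vector in $\hat N_C(w')$ for some point $w'\in C$ nearest to $w$.*

We consider control systems $\dot w=\Phi(t,w,v)$, $v\in U(t)$, and inclusions $\dot w\in\Gamma(t,w)$. Here $\Phi$ is $\mathcal L\times\mathcal B$ measurable in $(t,v)$, and $\Gamma$ is measurable in $t$ with nonempty compact convex values. Both are Lipschitz in $w$ with an integrable rank $\kappa(t)\ge1$, and both are bounded by $\kappa(t)(1+|w|)$. Put

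$$\mathcal H(t,w,P)=\max\{\langle P,e\rangle:e\in\Gamma(t,w)\}.$$

The symbol $\partial\mathcal H$ refers to the variables $(w,P)$.

Given locally Lipschitz functions $\Lambda_0,\Lambda_1$, closed sets $S_0,S_1$, an arc $\bar w$, and $c\ge0$, consider the problem

$$\min\ \Lambda_0(w(t_0))+\Lambda_1(w(t_1))+c\int_{t_0}^{t_1}|w-\bar w|^2dt,\qquad w(t_0)\in S_0,\quad w(t_1)\in S_1.\tag{1}$$

**PROPOSITION 2.2.** *Let $w$ be a local minimizer of* (1), *in the uniform norm, among trajectories of the control system or of the inclusion. Then there are $r\in\{0,1\}$ and an arc $P$, not both zero, such that*

$$P(t_0)\in r\hat\partial\Lambda_0(w(t_0))+\hat N_{S_0}(w(t_0)),\qquad -P(t_1)\in r\hat\partial\Lambda_1(w(t_1))+\hat N_{S_1}(w(t_1)),$$

*and the corresponding condition below holds a.e.*

(a) (Maximum principle.) *For the control system, the control $v(t)$ of $w$ maximizes $\langle P(t),\Phi(t,w(t),\cdot)\rangle$ over $U(t)$, and*
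$$-\dot P+2rc(w-\bar w)\in\partial_w\langle P,\Phi(t,w,v)\rangle.$$

(b) (Hamiltonian inclusion.) *For the inclusion,*
$$(-\dot P+2rc(w-\bar w),\ \dot w)\in\partial\mathcal H(t,w,P).$$

*If $S_1=\mathbb R^\nu$, then $r=1$.*

For $c=0$ these are Clarke's necessary conditions [1, Chaps. 3, 5] with limiting transversality conditions; see [6, Chaps. 6, 7] and [3]. The smooth integral term is included by adjoining one state variable, whose adjoint is the constant $-rc$. The last assertion holds because $r=0$ would give $P(t_1)=0$, and hence $P\equiv0$ by Gronwall's lemma. Part (a) does not require the growth bound.

We also recall four basic properties of trajectories [1, §3.1], [6, Chap. 2].

**PROPOSITION 2.3.** (a) *The trajectories of $\Gamma$ that start in a given compact set form a compact set in the uniform norm.*

(b) *For any arc $w$ and point $\xi$, there is a trajectory $w'$ of $\Gamma$ with $w'(t_0)=\xi$ and*
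$$\|w'-w\|_\infty\le e^{\int\kappa}\Big(|\xi-w(t_0)|+\int_{t_0}^{t_1}d_{\Gamma(t,w)}(\dot w)\,dt\Big).$$

(c) *An arc with $\dot w\in\Phi(t,w,U(t))$ a.e. is generated by a measurable control.*

(d) *Let $w_i,P_i$ be arcs such that $w_i\to\bar w$ uniformly and $P_i(t_1)$ is bounded. Suppose that $(-\dot P_i,\dot w_i)$ lies a.e. within $\delta_i\kappa(t)(1+|P_i|)$ of $\partial\mathcal H(t,w_i,P_i)$, where $\delta_i\to0$. Then a subsequence of $P_i$ converges uniformly to an arc $P$ with $(-\dot P,\dot{\bar w})\in\partial\mathcal H(t,\bar w,P)$ a.e.*

In (d), Gronwall's lemma bounds the $P_i$, since $\mathcal H(t,\cdot,P)$ has rank $\kappa(t)|P|$. The assertion is then the usual compactness theorem for approximate trajectories.

## 3. Adjoint arcs of the lower-level problem.

Fix an admissible strategy $(z,u)$ with trajectory $x$. We treat the running cost and the parameter as states. For $w=(x',y',z')\in\mathbb R^\nu$, where $\nu=d+1+n$, let

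$$\Phi(t,w,v)=(\phi(t,x',z',v),\,G(t,x',z',v),\,0),\qquad \Gamma(t,w)=\overline{\operatorname{co}}\,\Phi(t,w,U(t)),$$

$$\ell(w)=g(x')+y',\qquad C=C_1\times\mathbb R\times\mathbb R^n,\qquad \bar\xi=(x_0,0,z).$$

Under (A6) or (A6)′, these data meet the requirements of §2. The arc

$$\bar w(t)=\Big(x(t),\ \int_{t_0}^tG(\tau,x(\tau),z,u(\tau))\,d\tau,\ z\Big)$$

minimizes $\ell(w(t_1))$ among trajectories of the control system from $\bar\xi$ to $C$.

Let $r\in\{0,1\}$, and let $P$ be an arc with

$$-P(t_1)\in r\hat\partial\ell(\bar w(t_1))+\hat N_C(\bar w(t_1)).\tag{2}$$

We call $P$ a *Pontryagin arc of index $r$* if

$$-\dot P\in\partial_w\langle P,\Phi(t,\bar w,u)\rangle,\qquad \langle P,\Phi(t,\bar w,u)\rangle=\mathcal H(t,\bar w,P)\quad\text{a.e.},\tag{3}$$

and a *Hamiltonian arc of index $r$* if

$$(-\dot P,\dot{\bar w})\in\partial\mathcal H(t,\bar w,P)\quad\text{a.e.}\tag{4}$$

Since $\Phi$ does not depend on $y'$, an arc of either kind has the form $P=(p,-r,q)$, and (2) becomes

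$$-p(t_1)\in r\hat\partial g(x(t_1))+\hat N_{C_1}(x(t_1)),\qquad q(t_1)=0.\tag{5}$$

Our normality condition is the following.

**(N)** *The only Hamiltonian arc of index $0$ is $P\equiv0$.*

By Gronwall's lemma, (N) holds whenever $x(t_1)$ is interior to $C_1$, and in particular when $C_1=\mathbb R^d$.

The multipliers of [7] are defined through

$$H_2(t,x,z,p;r)=\sup_{v\in U(t)}\{p\cdot\phi(t,x,z,v)-rG(t,x,z,v)\},$$

which is $\mathcal H$ evaluated at $P=(p,-r,q)$. The set $M^r(x)$ consists of the arcs $(p,q)$ that satisfy (5) and

$$(-\dot p,-\dot q,\dot x)\in\partial_{(x,z,p)}H_2(t,x,z,p;r)\quad\text{a.e.}\tag{6}$$

Thus $r$ is frozen in (6), whereas it is one of the variables of differentiation in (4). Let $Y$ be the set of optimal trajectories of $P_2(z)$. Put $M^r(Y)=\bigcup_{x'\in Y}M^r(x')$ and $Q(p,q)=-q(t_0)$.

We note that

$$(p,q)\in M^1(x)\quad\text{for every Hamiltonian arc }(p,-1,q)\text{ of index }1.\tag{7}$$

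Indeed, $H_2(t,x,z,p;r)=rH_2(t,x,z,p/r;1)$ for $r>0$. Wherever the left side is differentiable, its gradient in $(x,z,p)$ is therefore $(ra,rb,e)$, where $(a,b,e)$ is the gradient of $H_2(t,\cdot\,;1)$ at $(x,z,p/r)$. Taking limits as $r\to1$ and using Proposition 2.1(b) gives (7).

**THEOREM 3.1.** (a) *Under* (A6)′, *every Pontryagin arc $(p,-r,q)$ is a Hamiltonian arc of the same index, and $(p,q)\in M^r(x)$.*

(b) *Under* (A6), (A7), *and* (N), *there are a Pontryagin arc $P$ and Hamiltonian arcs $P^1,\dots,P^J$, all of index $1$, such that*
$$P(t_0)\in\operatorname{co}\{P^1(t_0),\dots,P^J(t_0)\}.$$

*Proof of* (a). Fix $t$ at which (3) and the state equation hold. The smooth function $(w',P')\mapsto\langle P',\Phi(t,w',u(t))\rangle$ lies below $\mathcal H(t,\cdot,\cdot)$ and touches it at $(\bar w(t),P(t))$. Its gradient there, which is $(-\dot P(t),\dot{\bar w}(t))$, therefore belongs to $\partial\mathcal H$. This is (4). The same argument with $r$ frozen gives (6). ∎

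The rest of this section is needed only for nonsmooth data. For $\rho>0$ define

$$E_\rho(w)=\ell(w(t_1))+\rho\,d_C(w(t_1))+\rho\int_{t_0}^{t_1}|w-\bar w|^2dt.$$

The next lemma is an exact penalization in the manner of Clarke [1]. The principle that a drop in the infimum forces an abnormal Hamiltonian multiplier also appears in [4].

**LEMMA 3.2.** *Under* (A6), (A7), *and* (N), *there is $\rho>0$ such that $\bar w$ is the unique minimizer of $E_\rho$ among trajectories of $\Gamma$ starting at $\bar\xi$.*

*Proof.* It suffices to make $\bar w$ a minimizer, since increasing $\rho$ then gives uniqueness. Suppose instead that for every integer $i\ge1$ some trajectory from $\bar\xi$ has $E_i<\ell(\bar w(t_1))$.

Assume first that the convex sets $\Phi(t,w,U(t))$ are closed, so that they equal $\Gamma(t,w)$. Let $w_i$ minimize $E_i$ over the compact set of trajectories from $\bar\xi$. Then $w_i$ is generated by a control and $\ell(w_i(t_1))<\ell(\bar w(t_1))$, so $w_i(t_1)\notin C$. Also $\int|w_i-\bar w|^2=O(1/i)$, and so $w_i\to\bar w$ uniformly by compactness. Proposition 2.2(b), applied to $E_i/i$, gives arcs $P_i$ with

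$$(-\dot P_i+2(w_i-\bar w),\dot w_i)\in\partial\mathcal H(t,w_i,P_i),\qquad -P_i(t_1)\in\tfrac1i\hat\partial\ell(w_i(t_1))+\hat\partial d_C(w_i(t_1)).\tag{8}$$

By Proposition 2.3(d), a subsequence converges to a solution $P$ of (4). By Proposition 2.1(a),(c), $-P(t_1)$ is a unit vector in $\hat N_C(\bar w(t_1))$. This contradicts (N).

If the velocity sets are not closed, we first shrink $\Gamma$. Its Steiner point is

$$s(t,w)=\nu\int_{|e|=1}\mathcal H(t,w,e)\,e\,d\mu(e),$$

where $\mu$ is the uniform probability measure on the sphere. This point lies in the relative interior of $\Gamma(t,w)$ [5, §1.7]. By the formula it is measurable in $t$ and Lipschitz in $w$ of rank $\nu\kappa(t)$. For $0<\theta<1$, (A7) therefore gives

$$\Gamma_\theta(t,w):=(1-\theta)\Gamma(t,w)+\theta s(t,w)\subset\operatorname{ri}\Gamma(t,w)\subset\Phi(t,w,U(t)).$$

By Proposition 2.3(b), each trajectory of $\Gamma$ from $\bar\xi$ is a uniform limit, as $\theta\to0$, of trajectories of $\Gamma_\theta$ from $\bar\xi$. We may thus choose $\theta_i<1/i$ so that $E_i<\ell(\bar w(t_1))$ for some trajectory of $\Gamma_{\theta_i}$ from $\bar\xi$. Repeat the argument with $w_i$ minimizing $E_i$ over these trajectories. The Hamiltonian is now $\mathcal H+\theta_i(\langle P,s\rangle-\mathcal H)$. Hence the first inclusion in (8) holds up to an error $O(\theta_i)\kappa(t)(1+|P_i|)$, which Proposition 2.3(d) allows. ∎

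*Proof of Theorem* 3.1(b). Take $\rho$ from the lemma and set

$$W(\xi)=\min\{E_\rho(w):\ \dot w\in\Gamma(t,w)\ \text{a.e.},\ w(t_0)=\xi\}.$$

There is no terminal constraint, so $W$ is locally Lipschitz by Proposition 2.3(a),(b). Moreover, $W(\bar\xi)=E_\rho(\bar w)$. Put $\Lambda_1=\ell+\rho d_C$. By Proposition 2.1, the condition $-P(t_1)\in\hat\partial\Lambda_1(\bar w(t_1))$ implies (2) with $r=1$.

*Step* 1. The functional $E_\rho(w)-W(w(t_0))$ is nonnegative on all trajectories of the control system, and it vanishes at $\bar w$. Proposition 2.2(a), with both endpoints free, gives a Pontryagin arc $P$ of index $1$ such that

$$P(t_0)\in\hat\partial(-W)(\bar\xi)\subset-\operatorname{co}\hat\partial W(\bar\xi).$$

*Step* 2. It remains to show that for each $\zeta\in\hat\partial W(\bar\xi)$ some Hamiltonian arc of index $1$ starts at $-\zeta$. We use the proximal device of [2] and [7], which is immediate when the endpoint is free.

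By definition $\zeta=\lim\zeta_i$, where $\zeta_i$ is a proximal subgradient of $W$ at $\xi_i$ and $\xi_i\to\bar\xi$. Let $w_i$ attain $W(\xi_i)$. Every cluster point of $\{w_i\}$ attains $W(\bar\xi)$, so $w_i\to\bar w$ uniformly by the lemma. The proximal inequality shows that, for some $\sigma_i>0$, $w_i$ locally minimizes

$$E_\rho(w)-\langle\zeta_i,w(t_0)\rangle+\sigma_i|w(t_0)-\xi_i|^2$$

among all trajectories of $\Gamma$. Proposition 2.2(b) gives arcs $P_i$ with

$$(-\dot P_i+2\rho(w_i-\bar w),\dot w_i)\in\partial\mathcal H(t,w_i,P_i),\qquad P_i(t_0)=-\zeta_i,\qquad -P_i(t_1)\in\hat\partial\Lambda_1(w_i(t_1)).$$

By Propositions 2.3(d) and 2.1(a), a subsequence converges to the required arc. ∎

## 4. Necessary conditions for optimality.

The leader's pseudo-Hamiltonian is

$$H_1(t,x,z,p,u;\lambda,r)=p\cdot\phi(t,x,z,u)-rG(t,x,z,u)-\lambda F(t,x,z,u).$$

Conditions (9)–(14) below are those of [7, Thm. 4.4].

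**THEOREM 4.1.** *Assume* (A1)–(A5). *Let $(z,u)$ be an optimal strategy for $P_1$, or merely an admissible one, with trajectory $x$. Suppose that one of the following holds:*

(i) (A6)′, $QM^0(Y)=\{0\}$, *and* $M^1(Y)\ne\emptyset$;

(ii) (N), *together with either* (A6)′ *or* (A6)–(A7).

*Then there are scalars $\lambda,r\ge0$, weights $\lambda_{ij}\ge0$ $(1\le i\le I,\ 1\le j\le J)$ with sum $1$, trajectories $x_i\in Y$, and arcs $p_1,\eta,p_2^{ij},q^{ij}$ such that*

$$-(\dot p_1,\dot\eta)\in\partial_{(x,z)}H_1(t,x,z,p_1,u;\lambda,r)\quad\text{a.e.},\tag{9}$$

$$H_1(t,x,z,p_1,u;\lambda,r)=\max_{v\in U(t)}H_1(t,x,z,p_1,v;\lambda,r)\quad\text{a.e.},\tag{10}$$

$$\eta(t_0)=0,\qquad -p_1(t_1)\in\lambda\hat\partial f(x(t_1))+r\hat\partial g(x(t_1))+\hat N_{C_1}(x(t_1)),\tag{11}$$

$$\|p_1\|_\infty+\|\eta\|_\infty+\lambda+r>0,\tag{12}$$

$$\eta(t_1)=-r\sum_{i,j}\lambda_{ij}\,q^{ij}(t_0),\tag{13}$$

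$$(p_2^{ij},q^{ij})\in M^1(x_i).\tag{14}$$

*One can take $\lambda=0$ and $I=1$. In case* (ii) *one can also take $r=1$ and $x_1=x$.*

*Proof.* Given a nonzero Pontryagin arc $(p,-r,q)$, set

$$\lambda=0,\qquad p_1=p,\qquad \eta=q-q(t_0).\tag{15}$$

Then (9)–(12) follow from (3) and (5), and $\eta(t_1)=-q(t_0)$. Only (13) and (14) remain.

Suppose that (A6)′ holds. The maximum principle for the follower's problem supplies a nonzero Pontryagin arc $(p,-r,q)$, and $(p,q)\in M^r(x)$ by Theorem 3.1(a). If $r=1$, take $(p,q)$ itself as the only multiplier in (14). If $r=0$, then (N) fails by Theorem 3.1(a), so we are in case (i). Hence $q(t_0)=0$, and any element of $M^1(Y)$ satisfies (13) and (14).

Suppose that (A6), (A7), and (N) hold. Take the arcs $P=(p,-1,q)$ and $P^j=(p^j,-1,q^j)$ of Theorem 3.1(b). Then $q(t_0)$ is a convex combination of the $q^j(t_0)$, which is (13). Finally, (14) follows from (7). ∎

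*Remark* 4.1. Condition (14) implies $M^1(Y)\neq\emptyset$. For smooth data with $QM^0(Y)=\{0\}$, the conclusion therefore holds *if and only if* $M^1(Y)\ne\emptyset$. This is automatic when $M^0(x)=\{0\}$, since the proof then gives $r=1$. The proof also shows that, for smooth data, $QM^0(Y)=\{0\}$ alone suffices if (14) is demanded only when $r>0$.

*Remark* 4.2. Under the hypotheses of the theorem, every admissible strategy satisfies (9)–(14). To say something about the leader's objective, these conditions must be supplemented, for example by a qualification that ensures $\lambda>0$; compare [8], [9].

## 5. Extensions and examples.

The same idea proves the intermediate result [7, Thm. 4.1]. There one assumes (A1)–(A4) and that $V$ is Lipschitz on a neighborhood of $z$ in $\mathbb R^n$. The arc $\bar w$ then minimizes $\ell(w(t_1))-V(z'(t_0))$ locally among trajectories $w=(x',y',z')$ of the control system from $\{x_0\}\times\{0\}\times\mathbb R^n$ to $C$. Proposition 2.2(a) gives a nonzero Pontryagin arc with $-q(t_0)\in r\partial V(z)$. Now (15) yields (9)–(12) and $\eta(t_1)\in r\partial V(z)$.

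The opportunity cost constraint $V(z)\le L$ of [7, §5] only reduces the set of admissible strategies. Theorem 4.1 therefore applies to that problem as well, with multiplier zero for the new constraint.

We finish by showing that the printed qualification is insufficient. In both examples $[t_0,t_1]=[0,1]$, $n=1$, $x_0=0$, and $f=g=0$. Subscripts on $x$ and $u$ now denote coordinates.

*Example* 5.1 (the condition $QM^0(Y)=\{0\}$ does not imply $M^1(Y)\ne\emptyset$). Let

$$d=1,\quad Z=\mathbb R,\quad C_1=\{0\},\quad U=\{u:u_1^2\le u_2\le1\},\quad \phi=u_2,\quad G=u_1,\quad F=0.$$

Both sets of assumptions on the data in [7] hold. The only feasible control is $u=0$, so $(0,0)$ is an optimal strategy and $Y=\{0\}$. Since $H_2$ is independent of $(x,z)$, we have $QM^0(Y)=\{0\}$.

For a multiplier of index $1$, (6) and $\dot x=0$ would force $p(t)$ to minimize the convex function $p\mapsto\max_{u\in U}(pu_2-u_1)$. This function is everywhere positive and equals $1/(4|p|)$ for $p\le-\frac12$, so it has no minimizer. Hence $M^1(Y)=\emptyset$ and (14) is impossible.

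*Example* 5.2 (for Lipschitz data, normality cannot be tested with $r$ frozen). Let $d=2$, $Z=[-\frac12,\frac12]$, $C_1=\mathbb R\times[0,\infty)$, and

$$U=\{u\in\mathbb R^5:\ |u_1|\le1,\ 0\le u_2\le1,\ u_3^2+u_4^2\le u_5\le1\},$$

$$\phi=\big(u_1,\ x_1-2(1-u_2)|x_1|-u_5-z\big),\qquad G=2u_2+u_3,\qquad F=u_4.$$

The data are affine in $u$, and the control $(1,1,0,0,0)$ is feasible for every $z\in Z$. Thus (A1)–(A7) hold.

For a feasible pair of $P_2(0)$, put $h=\|x_1\|_\infty$ and $c=\int u_2$. Since $x_1(0)=0$ and $|\dot x_1|\le1$, we have $\int|x_1|\ge h^2/2$. The endpoint constraint gives

$$\int u_5\le\int(2u_2-1)|x_1|\le2ch-\tfrac12h^2\le2c^2.$$

Hence $J_2\ge2c-(\int u_5)^{1/2}\ge(2-\sqrt2)c$. Since $u=0$ has cost zero, an optimal control has $c=0$, and then $h=0$ and $u=0$. So $Y=\{0\}$.

For any $z$, an optimal response has $u_4=0$ a.e., since otherwise replacing $(u_3,u_4)$ by $(-\sqrt{u_5},0)$ lowers $J_2$. Thus $J_1$ vanishes on all admissible strategies, and $(0,0)$ is an optimal strategy.

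Next let $(p,q)\in M^0(Y)$, with $p=(a,b)$. Then $b$ is a nonnegative constant and $a(1)=0$. In the region $b>0$ we have $H_2(t,x,z,p;0)=|a|+b(x_1-z)$. There (6) requires both $\dot a=-b$ and, because $\dot x_1=0$, $a\equiv0$. This is impossible, so $p(1)=0$. Gronwall's lemma now gives $M^0(Y)=\{0\}$.

Nevertheless, (9)–(13) have no solution. Write $p_1=(a,b)$, where $b$ is constant by (9). Condition (10) says that $u=0$ maximizes

$$au_1-bu_5-r(2u_2+u_3)-\lambda u_4$$

over $U$, so $a=0$. Testing $u=(0,0,-\varepsilon r,-\varepsilon\lambda,\varepsilon^2(r^2+\lambda^2))$ for small $\varepsilon>0$ gives $r=\lambda=0$. By (9), $\dot\eta=b$, while (11) and (13) give $\eta(0)=\eta(1)=0$. Hence $b=0$ and $\eta\equiv0$, contrary to (12).

For Lipschitz data, then, even $M^0(Y)=\{0\}$ cannot replace (N). We leave open whether, in that case, it is enough that $M^1(Y)\neq\emptyset$ and that every Hamiltonian arc of index $0$ has $q(t_0)=0$.
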